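# Gaps in Chains of Maximum Classes and Extremal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabelled sample compression schemes for maximum classes are built one VC dimension at a time, along a chain of nested subclasses. Rubinstein and Rubinstein (2022) extended this method to chains of extremal classes. In this paper we ask whether such a chain can be routed through a prescribed subclass, and show that arbitrarily many consecutive dimensions can be unavailable. For all $1\le a<b$ there are nested maximum classes of VC dimensions $a$ and $b$ with no maximum class strictly between them. For every $b\ge3$ there is a maximum class of VC dimension $2$ inside an extremal class of VC dimension $b$ with no extremal class strictly between them. The lower dimensions $1$ and $2$ are best possible, and the domains have size polynomial in $b$. We also obtain strong maps of realisable oriented matroids, of arbitrarily large corank, that pass through no intermediate rank.

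## 1 Introduction

Littlestone and Warmuth (1986) introduced sample compression as a way to prove learnability. The model case is that of maximum classes, which are as large as their VC dimension permits. Floyd and Warmuth (1995) compressed these to VC dimension many labelled examples, and Moran and Warmuth (2016) did the same for the wider family of extremal classes. Chalopin, Chepoi, Moran, and Warmuth (2022) showed that for maximum classes the labels can be dropped. Their proof extends a scheme from a maximum subclass whose dimension is smaller by one. Rubinstein and Rubinstein (2022) isolated the property behind this step, the cubical colour condition, and proposed compressing an extremal class along a chain of subclasses that satisfies it at every link.

In these constructions the subclasses are chosen for the convenience of the proof. Suppose instead that a subclass $\mathcal D\subset\mathcal C$ is given, say a family of simple concepts that ought to receive the shortest representations. *Can the chain be made to pass through $\mathcal D$? Failing that, must some class of intermediate dimension lie between $\mathcal D$ and $\mathcal C$ once their dimensions are far enough apart?* When $\mathcal C$ comes from a hyperplane arrangement and $\mathcal D$ from a generic affine subspace, a flag of subspaces supplies every intermediate dimension. We have not found the general question in the literature.

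The closest earlier work concerns oriented matroids. Every strong map of matroids factors into steps that lower the rank by one (Higgs, 1968), and Las Vergnas conjectured an oriented analogue. Richter-Gebert (1993) refuted the conjecture. Wu (2018) gave a computer-assisted counterexample between realisable oriented matroids of ranks $4$ and $2$. The counterexamples known to us skip a single rank. For extremal classes, Chalopin et al. (2022) derived from work of Hall (2004) a class of VC dimension $3$ from which no single concept can be removed without destroying extremality. Consecutive extremal classes can therefore differ in several concepts, but this does not show that their dimensions can be far apart. Chase et al. (2024) proved that embedding an arbitrary class in an extremal one can raise the dimension exponentially. In our question the smaller class is already maximum, and the difficulty lies in staying inside $\mathcal C$.

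In this paper we answer both questions in the negative. Any two dimensions $1\le a<b$ occur for a pair of consecutive maximum classes (Theorem 4.1). When $a=1$ the larger class even comes from a hyperplane arrangement. Between consecutive extremal classes the dimension can jump from $2$ to any larger value (Theorem 5.1). Section 3 shows that neither phenomenon can start from a lower dimension. As applications, we find an obstruction to compression schemes whose size is monotone in the sample, and three concepts of an extremal class that lie in no extremal subclass of smaller dimension. Finally we show that a strong map of oriented matroids can skip any number of ranks.

## 2 Preliminaries

A *concept class* is a subset $\mathcal C\subseteq\{0,1\}^n$, and its coordinates are also called *colours*. It *shatters* $I\subseteq[n]$ if its projection to $I$ is all of $\{0,1\}^I$. The largest size of a shattered set is $\mathrm{VC}(\mathcal C)$. By the Sauer-Shelah-Perles Lemma, $\mathrm{VC}(\mathcal C)\le j$ implies $|\mathcal C|\le\Phi_j(n):=\sum_{i\le j}\binom ni$.

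An *$I$-cube* is a set of $2^{|I|}$ vertices that agree outside $I$, and their common part is its *anchor*. The *reduction* $\mathcal C^I$ is the class of anchors of the $I$-cubes contained in $\mathcal C$.

**Definition 2.1.** A class $\mathcal C\subseteq\{0,1\}^n$ is

- *$j$-maximum* if $\mathrm{VC}(\mathcal C)\le j$ and $|\mathcal C|=\Phi_j(n)$;
- *extremal* (or *ample*) if it contains an $I$-cube for every $I$ that it shatters;
- *shortest-path closed* if any two of its concepts are joined within it by a path that changes each coordinate at most once.

For $0\le j\le n$, a $j$-maximum class has VC dimension $j$ and shatters every $j$-set. For $j\ge n$ it is the whole cube, and we regard the empty class as $(-1)$-maximum. A *diagonal* is a shortest path between antipodal vertices of the cube. Diagonals are $1$-maximum. Projections of shortest-path closed classes are clearly shortest-path closed.

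**Lemma 2.2** (see Gärtner and Welzl, 1994; Bandelt et al., 2006; Chalopin et al., 2022).

1. *Maximum classes are extremal, and extremal classes are shortest-path closed.*
2. *Reductions of an extremal class, and its intersections with cubes, are extremal.*
3. *Projections of a $j$-maximum class are $j$-maximum. Its reduction along one colour is $(j-1)$-maximum.*
4. *Let $h_0,\dots,h_n$ be linear functionals on $\mathbb R^{j+1}$, with $n\ge j$ and any $j+1$ of them independent. The zero-free sign patterns of $(h_1,\dots,h_n)$ on $\{h_0>0\}$ form a $j$-maximum class.*

In part 4, the open cone realising a concept is called its *cell*.

**Definition 2.3** (Kuzmin and Warmuth, 2007). A *representation mapping of size $j$* assigns to each $c\in\mathcal C$ a set $r(c)$ of at most $j$ colours, injectively, so that distinct concepts $c,c'$ differ somewhere on $r(c)\cup r(c')$.

**Theorem 2.4** (Chalopin et al., 2022; Rubinstein and Rubinstein, 2022). *If $\mathcal D\subset\mathcal C$ are $(j-1)$-maximum and $j$-maximum, then every representation mapping of size $j-1$ for $\mathcal D$ extends to one of size $j$ for $\mathcal C$.*

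Rubinstein and Rubinstein (2022) treat more generally extremal classes $\mathcal D\subsetneq\mathcal C$ satisfying the *cubical colour condition* (ccc): whenever $\mathcal C$ has a non-maximal $I$-cube, $\mathcal D$ has an $I$-cube. Applied to a facet of a largest cube, this condition gives
$$\mathrm{VC}(\mathcal C)\le\mathrm{VC}(\mathcal D)+1.\tag{1}$$

## 3 Interpolation in low dimensions

We first record two ways of assembling classes. The first is the familiar lifting step for maximum classes (see Rubinstein and Rubinstein, 2012). We then treat the cases in which an intermediate class always exists.

**Lemma 3.1.** *If $A\subseteq B\subseteq\{0,1\}^n$ are $(j-1)$-maximum and $j$-maximum, then $(B\times\{0\})\cup(A\times\{1\})$ is $j$-maximum.*

*Proof.* Its size is $\Phi_j(n)+\Phi_{j-1}(n)=\Phi_j(n+1)$. A shattered set that omits the last colour is shattered by $B$. If it includes the last colour, the rest of it is shattered by $A$. ∎

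**Lemma 3.2.** *Let $A_1\subseteq\dots\subseteq A_s$ and $B_1\supseteq\dots\supseteq B_s$ be non-empty extremal classes. Then $W=\bigcup_jA_j\times B_j$ is extremal, and $\mathrm{VC}(W)=\max_j(\mathrm{VC}(A_j)+\mathrm{VC}(B_j))$.*

*Proof.* Suppose $W$ shatters $I\cup J$, with $I$ in the first factor and $J$ in the second. Let $j$ be least such that $A_j$ shatters $I$. Choose a pattern on $I$ that is absent from $A_{j-1}$, or any pattern if $j=1$. Every concept of $W$ with this pattern has its second part in $B_j$, so $B_j$ shatters $J$. Hence $A_j\times B_j$ contains an $(I\cup J)$-cube, and both assertions follow. ∎

The next lemma is the usual construction of a maximum subclass. Iterating it shows that every concept of a maximum class begins a chain containing all intermediate dimensions.

**Lemma 3.3.** *If $\mathcal C$ is $j$-maximum with $1\le j\le n$, then each $c\in\mathcal C$ lies in a $(j-1)$-maximum subclass.*

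*Proof.* Choose an edge of $\mathcal C$ at $c$, of colour $y$. The reduction $B=\mathcal C^{\{y\}}$ is $(j-1)$-maximum. By induction it contains a $(j-2)$-maximum class $A$, which is empty if $j=1$. Place $B$ on the side of colour $y$ that contains $c$, place $A$ on the other side, and apply Lemma 3.1. ∎

An extremal class of dimension at most one can always be enlarged by a single concept. The two moves used here, adding an edge and completing a square, appear in Mészáros and Rónyai (2014) and Guan (2026). The lemma can also be deduced from Guan's Lemma 3.1.

**Lemma 3.4.** *If $\emptyset\ne\mathcal D\subsetneq\mathcal C$ are extremal and $\mathrm{VC}(\mathcal D)\le1$, then $\mathcal D\cup\{v\}$ is extremal for some $v\in\mathcal C\setminus\mathcal D$.*

*Proof.* Take an edge from $u\in\mathcal D$ to $v\in\mathcal C\setminus\mathcal D$. If its colour is constant on $\mathcal D$, then that singleton is the only set newly shattered by adding $v$, and we are done. Otherwise $v$ lies in $[u,w]$, the smallest cube containing $u$ and $w$, for some $w\in\mathcal D$.

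Now choose $u,w\in\mathcal D$ at least distance $m$ such that $[u,w]$ contains some $v\in\mathcal C\setminus\mathcal D$. Then $m\ge2$. Let $u=u_0,\dots,u_m=w$ be a shortest path in $\mathcal D$, with first colour $y$ and last colour $y'$. By the Sauer-Shelah-Perles Lemma this path is all of $\mathcal D\cap[u,w]$. By minimality it contains $\mathcal C\cap[u_1,w]$ and $\mathcal C\cap[u,u_{m-1}]$.

Thus the path realises three patterns on $\{y,y'\}$, and every other concept of $\mathcal C\cap[u,w]$ realises the fourth. This extremal class therefore contains a $\{y,y'\}$-square with three vertices on the path. Two of them must be $u$ and $w$, so $m=2$ and $v$ is the fourth vertex.

On any set that omits $y$ or $y'$, the concept $v$ agrees with $u$ or $w$, so no such set is newly shattered. No proper superset of $\{y,y'\}$ is shattered either, since $\mathcal D$ shatters no pair. The only new shattered set is $\{y,y'\}$, and the square witnesses it. ∎

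## 4 Gaps between maximum classes

In this section we show that Lemma 3.3 has no analogue for subclasses of positive dimension.

**Theorem 4.1.** *For all integers $1\le a<b$ there are maximum classes $\mathcal D\subset\mathcal C\subseteq\{0,1\}^n$ of VC dimensions $a$ and $b$, with $n=O(b^{11})$, such that no maximum class lies strictly between them. When $a=1$, the class $\mathcal C$ can be taken to be the class of cells of a simple hyperplane arrangement in $\mathbb R^b$.*

### 4.1 High-level strategy

We perturb a straight path into a curve that oscillates slightly in every direction. We then take a fine family of hyperplanes, each crossing the curve once. The cells along the curve form a diagonal, and the cells of the whole arrangement form a maximum class.

A shortest path between two cells cannot cross a hyperplane that has both cells on the same side. If the segment between the cells is transverse to the curve, many of our hyperplanes nearly contain it, and they confine the shortest path to a thin neighbourhood of the segment. So a shortest-path closed class that contains the curve and one distant point nearly contains the segments from that point to the curve. Repeating this produces an approximate convex hull. The oscillation makes this hull full-dimensional, which forces full VC dimension.

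### 4.2 Detailed construction

Fix $d\ge2$ and put
$$k=d-1,\qquad \eta=10^{-4}k^{-1},\qquad \rho=10^{-6}k^{-2},\qquad \delta=10^{-10}k^{-3}.$$
Write points of $\mathbb R^{d+1}=\mathbb R^2\times\mathbb R^k$ as $x=(w,z)$, with norm $\max(|w|,\|z\|_\infty)$, where $|\cdot|$ is Euclidean length. Linear functionals $u=(u',u'')$ carry the dual norm $|u'|+\|u''\|_1$.

**The curve.** Let $g:\mathbb R\to\mathbb R^k$ visit $\eta e_1,\dots,\eta e_k,-\eta e_1,\dots,-\eta e_k$ cyclically, at times spaced $\pi/(701k)$ apart. It moves along the segment between consecutive values, covering the fraction $(1-\cos(701ks))/2$ of it in time $s$. Then $g$ is continuously differentiable and has the following properties:

- $g(t+\pi)=-g(t)$, since $701$ is odd;
- $\|g(t)\|_\infty\le\eta$ and $\|g'(t)\|_\infty\le701k\eta<1/10$;
- $g$ takes all the values $\pm\eta e_j$ on every open interval of length $0.01$, since $2\pi/701<0.01$.

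Put $\gamma(t)=((\cos t,\sin t),g(t))$.

**The hyperplanes.** Let $U$ be the set of functionals $u$ such that $|u'|=1$, $\|u''\|_1\le1/4$, and $u''$ has at most two non-zero entries.

A functional $h$ within $\delta$ of $U$ vanishes on $\gamma$ at exactly one antipodal pair of points, and changes sign there. Indeed $h(\gamma(t))=R\sin(t-t_1)+\psi(t)$ for some $t_1$, with $R\ge0.9$ and $|\psi|,|\psi'|\le1/20$. Any zero lies in one of the two arcs where $|\sin(t-t_1)|\le1/2$. On each of these arcs the function is strictly monotone and changes sign.

Let $\nu_0=(0,1),\nu_1,\nu_2$ be unit vectors in $\mathbb R^2$ with sum zero, and put $h_0=(\nu_0,0)$. The set $U$ is a union of at most $k^2$ pieces, each the product of a circle and a bounded set of dimension at most two. It therefore has a $\delta/2$-net of size $O(k^2\delta^{-3})=O(d^{11})$ containing $h_0$. Perturb the other members in turn by less than $\delta/2$, each time avoiding finitely many proper subspaces. This gives a set $H=\{h_0,\dots,h_n\}$, with $d\le n=O(d^{11})$, such that:

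- each member of $U$ is within $\delta$ of a member of $H$, and conversely;
- any $d+1$ members of $H$ are linearly independent;
- no two members of $H$ vanish at the same point of $\gamma$.

Number $H$ so that $h_1,h_2$ are within $\delta$ of $(\nu_1,0),(\nu_2,0)$ respectively.

**The classes.** Let $G_0\subseteq\{0,1\}^n$ be the $d$-maximum class given by Lemma 2.2(4). Let $P_0\subset G_0$ consist of the concepts whose cells meet $\gamma((0,\pi))$. Along this arc each of $h_1,\dots,h_n$ changes sign exactly once, and at distinct times. Hence $P_0$ is a diagonal.

The curve lies in the *tube*
$$T=\{(w,z):\|z\|_\infty<|w|\}.$$
For every $w$, some $l\in\{0,1,2\}$ has $\nu_l\cdot w\le-|w|/2$. Consequently
$$h_0,h_1,h_2\text{ are not simultaneously positive anywhere in }T.\tag{2}$$

**Lemma 4.2.** *Let $\mathcal E$ be shortest-path closed, with $P_0\subseteq\mathcal E\subseteq G_0$. If some cell of $\mathcal E$ is not contained in $T$, then $\mathrm{VC}(\mathcal E)=d$.*

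*Proof.* Let $X$ be the union of the closures of the cells of $\mathcal E$, with the origin removed. It is invariant under positive scaling and contains $\gamma([0,\pi])$.

*Step 1: paths.* Any $x,y\in X$ are joined by a continuous path in $X$ with the following property:
$$\text{each }h\in H\text{ with }h(x),h(y)>0\text{ is non-negative along the path.}\tag{3}$$
To construct it, take concepts of $\mathcal E$ whose closed cells contain $x$ and $y$, and join them by a shortest path in $\mathcal E$. Pick a point in each cell along the way, and connect $x$, these points and $y$ in order by segments. Consecutive cells differ in one sign, so the segments lie in $X$. A sign shared by the first and last cells is shared by all of them, which gives (3).

*Step 2: a chart.* Follow such a path from $\gamma(\pi/2)$ to a point outside $T$. After scaling, we find $p\in X$ with $|w(p)|=\|z(p)\|_\infty=1$. Since $h_0(p)\ge0$, we have $w(p)=(\cos t_0,\sin t_0)$ with $t_0\in[0,\pi]$. Choose $\sigma=\pm1$ with $t_0+0.03\sigma\in[0,\pi]$, and put $w^\perp=\sigma(-\sin t_0,\cos t_0)$.

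Identify $(\tau,z)\in\mathbb R\times\mathbb R^k=\mathbb R^d$ with the ray through $(w(p)+\tau w^\perp,z)$. For the rest of the proof, distances between points are measured in the supremum norm of this chart. In the chart, $X$ contains $p=(0,z(p))$ and the arc
$$\Gamma=\{(\tan\theta,\ g(t_0+\sigma\theta)/\cos\theta):0\le\theta\le0.03\}.$$
On $\Gamma$ we have $0\le\tau\le0.031$ and $\|z\|_\infty\le0.001$.

Let $B=[-2,2]^d$. Call an affine function $f=s\pm\tau+\alpha\cdot z$ *admissible* if $|s|\le1$, $\|\alpha\|_1\le1/4$, and $\alpha$ has at most two non-zero entries. Such a function equals $\sqrt{1+s^2}\,u(w(p)+\tau w^\perp,z)$ for some $u\in U$. Replacing $u$ by a member $h_f\in H$ within $\delta$ of it changes the values on $B$ by at most $\sqrt2\sqrt5\,\delta<4\delta$. So on $B$,
$$f\ge4\delta\ \Rightarrow\ h_f>0,\qquad f\le-4\delta\ \Rightarrow\ h_f<0.\tag{4}$$

*Step 3: segments.* We claim that if $x\in X$ is within $0.02$ of $p$ and $y\in\Gamma$, then each point of the segment $[x,y]$ is within $128\delta$ of a point of $X$.

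Choose $i$ and a sign so that the function $\zeta=\pm z_i$ has $\zeta(p)=1$. Then
$$\zeta(x)-\zeta(y)\ge0.979,\qquad|\tau(x)-\tau(y)|\le0.051,\qquad\|z(x)-z(y)\|_\infty\le1.021.$$
The line through $x$ and $y$ is therefore the common zero set of functions
$$f_0=\tau-\ell_0(\zeta),\qquad f_j=z_j-\ell_j(\zeta)\quad(j\in[k]\setminus\{i\}),$$
where $\ell_0$ and $\ell_j$ are affine, with slopes of absolute value at most $1/16$ and $2$ respectively. Let $\varphi$ be any of the functions
$$0,\qquad\pm f_j\ \ (j\in[k]\setminus\{i\}),\qquad\zeta(x)-\zeta,\qquad\zeta-\zeta(y).$$
Each is non-negative at $x$ and $y$, and vanishes at one of them at least.

The functions $f=\pm f_0+\varphi/16+4\delta$ are admissible. They involve at most two coordinates of $z$, with coefficients of total size at most $1/16+3/16$. They take the value $4\delta$ at $x$ or $y$, so their constant terms are at most $0.031+1.02/4+4\delta<1$ in absolute value.

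Since $f(x),f(y)\ge4\delta$, properties (3) and (4) show that $f(r)>-4\delta$ at each point $r\in B$ of the path from $x$ to $y$. That is,
$$16|f_0(r)|-\varphi(r)<128\delta.$$
Taking each $\varphi$ in turn gives
$$|f_0(r)|,\ |f_j(r)|<128\delta,\qquad\zeta(y)-128\delta<\zeta(r)<\zeta(x)+128\delta.$$
Such a point is within $384\delta$ of $[x,y]$, so it is interior to $B$. The path starts in $B$ and never meets its boundary, hence stays in $B$. By continuity, for each $m\in[x,y]$ it has a point $r$ with $\zeta(r)=\zeta(m)$. The bounds on $f_0$ and $f_j$ put $r$ within $128\delta$ of $m$, proving the claim.

*Step 4: convex hulls.* Let $v\in\operatorname{conv}\Gamma$. By Carathéodory's theorem, $v$ is a convex combination $\sum_{l=1}^{d+1}\mu_ly_l$ of points $y_l\in\Gamma$. For $0\le s\le d+1$ put
$$m_s=\frac{0.99\,p+0.01\sum_{l\le s}\mu_ly_l}{0.99+0.01\sum_{l\le s}\mu_l}.$$
Then $m_0=p$, each $m_s$ is within $0.011$ of $p$, and $m_s=(1-\lambda_s)m_{s-1}+\lambda_sy_s$ for some $\lambda_s\in[0,1]$.

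We find $x_s\in X$ within $128s\delta$ of $m_s$ by induction, starting from $x_0=p$. The point $x_{s-1}$ is within $0.02$ of $p$, so Step 3 gives $x_s\in X$ within $128\delta$ of $(1-\lambda_s)x_{s-1}+\lambda_sy_s$, as required. Since $128(d+1)\delta\le\rho/25$, the point $0.99p+0.01v$ is within $\rho/25$ of a point of $X$.

The part of $\Gamma$ with $0<\theta<0.01$ has $\tau<0.011$. Its $z$-values include a multiple of each $\pm\eta e_j$ by a factor of at least one. The same is true of the part with $0.02<\theta<0.03$, where $\tau>0.02$. Hence
$$\operatorname{conv}\Gamma\supseteq[0.011,0.02]\times\{z:\|z\|_1\le\eta\},$$
which contains the ball of radius $\eta/k=100\rho$ about $(0.015,0)$. Put $c=0.99p+0.01(0.015,0)$. We conclude that every point within $\rho$ of $c$ is within $\rho/25$ of a point of $X$.

*Step 5: shattering.* The $d$ functions
$$F_0=\tau-\tau(c),\qquad F_j=F_0+\tfrac14(z_j-z_j(c))\quad(j\in[k])$$
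are admissible. At the $2^d$ points $c+(\pm\rho/8,\pm\rho,\dots,\pm\rho)$ they take all $2^d$ sign patterns, with absolute values at least $\rho/8$. Moving to nearby points of $X$ changes each value by at most $\rho/20$, and $\rho/8-\rho/20>4\delta$. By (4), the functionals $h_{F_0},\dots,h_{F_k}$ take all $2^d$ strict sign patterns on $X$. They are therefore distinct, none of them is $h_0$, and $\mathcal E$ shatters them. As $\mathcal E\subseteq G_0$, its VC dimension is exactly $d$. ∎

*Proof of Theorem 4.1.* For $a=1$ take $d=b$, $\mathcal D=P_0$ and $\mathcal C=G_0$. A maximum class $\mathcal E$ strictly between them would have $2\le\mathrm{VC}(\mathcal E)<b$. It would shatter $\{h_1,h_2\}$, so by (2) it would have a cell outside $T$. This contradicts Lemma 4.2.

It remains to pass from $(a,b)$ to $(a+1,b+1)$ using one more coordinate. For a class $A\subseteq\{0,1\}^n$ define $A^+$ recursively. If $n=0$ put $A^+=A$. Otherwise let $A'$ be the projection of $A$ to $[n-1]$, and put
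$$A^+=((A')^+\times\{0\})\cup(A'\times\{1\}).$$
Induction on $n$ shows that $A\subseteq A^+$ and that this operation preserves inclusions. With Lemmas 2.2(3) and 3.1, it also shows that $A^+$ is $(j+1)$-maximum when $A$ is $j$-maximum and $j\ge0$. In that case
$$\Sigma A=(A^+\times\{0\})\cup(A\times\{1\})$$
is $(j+1)$-maximum, and its reduction along the last colour is $A$.

Thus $\Sigma\mathcal D\subset\Sigma\mathcal C$ are maximum of dimensions $a+1$ and $b+1$. A maximum class strictly between them would reduce along the last colour to a maximum class between $\mathcal D$ and $\mathcal C$, of dimension strictly between $a$ and $b$. There is no such class. ∎

## 5 Gaps between extremal classes

Theorem 4.1 leaves room for intermediate classes that are extremal but not maximum. We now exclude these too, allowing the larger class to be extremal. By Lemma 3.4, the dimension $2$ below cannot be lowered.

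**Theorem 5.1.** *For every $b\ge3$ there are a maximum class $\mathcal D$ of VC dimension $2$ and an extremal class $\mathcal C\supset\mathcal D$ of VC dimension $b$, on $O(b^{11})$ coordinates, with no extremal class strictly between them.*

We arrange three blocks of coordinates in a cycle, so that any growth in one block forces the curved diagonal into the next. Cyclic blocking of this kind is familiar from non-Euclidean oriented matroid programs (Fukuda, 1982) and from the example of Richter-Gebert (1993). Here we use it to trigger Lemma 4.2. We first prepare a single block.

**Lemma 5.2.** *For every $d\ge2$ there are $m=O(d^{11})$ and classes $Q\subseteq M\subseteq G\subseteq\{0,1\}^m$ and $P\subseteq G$ such that:*

1. *$G$ is extremal of VC dimension $d$, and $M$ is $2$-maximum;*
2. *$P$ and $Q$ are diagonals from $\mathbf 0$ to $\mathbf 1$, with $P\cap Q=\{\mathbf 0,\mathbf 1\}$;*
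3. *every shortest-path closed class between $P\cup Q$ and $G$ has VC dimension $d$.*

*Proof.* Start with $P_0\subset G_0$, and relabel the cube so that $P_0$ runs from $\mathbf 0$ to $\mathbf 1$. Let $o=\gamma(0)=-\gamma(\pi)$. The only member of $H$ vanishing at $o$ is $h_0$. Choose a generic $q$ in the open set $\{h_0>0,\ \|z\|_\infty>|w|\}$, and a generic $q'$.

Any two members of $H$ are independent on $\operatorname{span}(o,q)$, and any three are independent on $\operatorname{span}(o,q,q')$. Indeed, in each relevant determinant the column of values at $o$ is non-zero, while the other columns range freely with $q$ and $q'$. By Lemma 2.2(4), these subspaces give a $1$-maximum class $Q_0$ and a $2$-maximum class $M_0$ with $Q_0\subseteq M_0\subseteq G_0$.

For small $\varepsilon>0$, the points $\pm o+\varepsilon q$ realise $\mathbf 0$ and $\mathbf 1$. So $Q_0$ contains a diagonal between these vertices, and equals it by cardinality. It also contains the concept realised by $q\notin T$. Now add one coordinate and put
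$$G=(G_0\times\{0\})\cup(Q_0\times\{1\}),\qquad M=(M_0\times\{0\})\cup(Q_0\times\{1\}),$$
$$P=(P_0\times\{0\})\cup\{(\mathbf 1,1)\},\qquad Q=\{(\mathbf 0,0)\}\cup(Q_0\times\{1\}).$$
Part 1 follows from Lemmas 3.1 and 3.2, and part 2 is immediate. For part 3, project away the new coordinate and apply Lemma 4.2. ∎

Take $d=b-1$ and define
$$V=(Q\times Q)\cup(M\times\{\mathbf 1\}),\qquad W=(Q\times G)\cup(M\times P)\cup(G\times\{\mathbf 0\}).$$
Then $V\subseteq W$. Write vertices of the $3m$-cube as $x=(x_1,x_2,x_3)$, with blocks $x_i\in\{0,1\}^m$ indexed modulo $3$. Put
$$\mathcal D=\bigcup_i\{x:(x_i,x_{i+1})\in V,\ x_{i+2}=\mathbf 0\},\qquad\mathcal F=\bigcup_i\{x:(x_i,x_{i+1})\in W,\ x_{i+2}=\mathbf 0\}.$$

**Lemma 5.3.** *The class $\mathcal D$ is $2$-maximum, and $\mathcal F$ is extremal of VC dimension $b$.*

*Proof.* Every concept of $\mathcal F$ has a zero block, so no shattered set meets all three blocks. The projection of $\mathcal F$ to blocks $i,i+1$ is
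$$W\cup(\{\mathbf 0\}\times G)\cup(G\times\{\mathbf 0\})=W.$$
By Lemma 3.2, $W$ is extremal of VC dimension $\max(d+1,3,d)=b$. Each cube of $W$ gives a cube of $\mathcal F$ on setting $x_{i+2}=\mathbf 0$. This proves the assertion about $\mathcal F$.

The concepts of $\mathcal D$ with all blocks in $Q$ are the members of $Q^3$ having a zero block. There are $(m+1)^3-m^3$ of these. The remaining concepts have, for some $i$,
$$x_i\in M\setminus Q,\qquad x_{i+1}=\mathbf 1,\qquad x_{i+2}=\mathbf 0.\tag{5}$$
Hence $|\mathcal D|=1+3m+3m^2+3\binom m2=\Phi_2(3m)$.

No triple inside one block is shattered, because $\mathrm{VC}(M)=2$. Given two colours of block $i$, choose a pattern on them that is absent from $Q$. By (5), this pattern determines the other two blocks. So no triple with exactly two colours in one block is shattered. Triples meeting all three blocks were excluded above, and therefore $\mathrm{VC}(\mathcal D)\le2$. ∎

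**Lemma 5.4.** *Every extremal class $\mathcal E$ with $\mathcal D\subsetneq\mathcal E\subseteq\mathcal F$ has VC dimension $b$.*

*Proof.* Inspecting the three pieces of $\mathcal F$, and using $\mathbf 0\in P\cap Q$, we see that for every $x\in\mathcal F$ and every $i$,
$$x_i\notin Q\ \Rightarrow\ x_{i+1}\in P.\tag{6}$$

Take $x\in\mathcal E\setminus\mathcal D$. We first find $i$ with $x_i\notin Q$ and $x_{i+1}=\mathbf 0$. Choose $j$ with $(x_j,x_{j+1})\in W$ and $x_{j+2}=\mathbf 0$. If $x_{j+1}\notin Q$, take $i=j+1$. Otherwise $x_j\notin Q$, since $x\notin\mathcal D$, and (6) gives $x_{j+1}\in P\cap Q=\{\mathbf 0,\mathbf 1\}$. If $x_{j+1}=\mathbf 1$, the definition of $W$ gives $x_j\in M$, so that $x\in\mathcal D$. Hence $x_{j+1}=\mathbf 0$, and we take $i=j$.

The diagonal $Q$ consists of the indicator vectors of the initial segments of an ordering of its colours. As $x_i\notin Q$, there are colours $y$ before $y'$ in block $i$ on which $x$ has the pattern $(0,1)$. The other three patterns occur in $Q$, and so occur in $\mathcal D$ with block $i+1$ equal to $\mathbf 0$. By Lemma 2.2(2), $\mathcal E$ contains a $\{y,y'\}$-square on which block $i+1$ is $\mathbf 0$. Since $M$ is $2$-maximum, $\mathcal D$ contains a $\{y,y'\}$-square on which block $i+1$ is $\mathbf 1$.

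The reduction $\mathcal E^{\{y,y'\}}$ is extremal, so it contains a path between the anchors of these two squares. Completing any anchor on this path by the pattern $(0,1)$ gives a concept whose block $i$ is outside $Q$. By (6), block $i+1$ stays in $P$ along the whole path. It moves from $\mathbf 0$ to $\mathbf 1$ at most one coordinate at a time, and $P$ has exactly one vertex of each Hamming weight. So it visits every vertex of $P$.

Let $R\subseteq G$ be the projection of $\mathcal E^{\{y\}}$ to block $i+1$. We have just shown that $P\subseteq R$. Also $Q\subseteq R$, because $Q\times Q\subseteq V$ and $Q$ has an edge of colour $y$. As a projection of an extremal class, $R$ is shortest-path closed. By Lemma 5.2(3) it shatters a set $I$ of size $d$. Then $\mathcal E$ shatters $I\cup\{y\}$, which has size $b$. ∎

*Proof of Theorem 5.1.* Let $\mathcal C$ be minimal among the extremal classes with $\mathcal D\subsetneq\mathcal C\subseteq\mathcal F$. Such classes exist by Lemma 5.3, and $\mathrm{VC}(\mathcal C)=b$ by Lemma 5.4. ∎

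**Corollary 5.5.** *For $b\ge4$, no chain of extremal subclasses that starts at this $\mathcal C$ and satisfies ccc at every link contains $\mathcal D$.*

*Proof.* The pair $(\mathcal C,\mathcal D)$ would itself be a link, contrary to (1). ∎

## 6 Applications

We give three consequences of the construction in Section 4.

The first expresses interpolation in terms of compression. An unlabelled compressor $\kappa$ sends each sample realisable by $\mathcal C$ to a subset of its domain, from which a fixed reconstructor recovers all the labels of the sample. Call the scheme *monotone* if enlarging a sample never decreases the size of its compression.

**Theorem 6.1.** *Let $\mathcal D\subset\mathcal C$ be maximum classes of VC dimensions $0\le a<b$. The following are equivalent.*

1. *There is a chain $\mathcal C_0\subset\dots\subset\mathcal C_b=\mathcal C$ with each $\mathcal C_j$ being $j$-maximum and $\mathcal C_a=\mathcal D$.*
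2. *$\mathcal C$ has a monotone unlabelled scheme of size $b$ that compresses all samples realisable by $\mathcal D$ to size at most $a$.*

*In particular, such a scheme always exists when $a=0$ or $b=a+1$, and can fail to exist for every other pair $(a,b)$.*

*Proof.* Given the chain, Theorem 2.4 yields a representation mapping $r$ taking each $\mathcal C_j$ bijectively to the sets of size at most $j$. Fix a domain $I$. The $\Phi_j(|I|)$ concepts $c\in\mathcal C_j$ with $r(c)\subseteq I$ have distinct restrictions to $I$, so they realise each pattern of $\mathcal C_j$ on $I$ exactly once. Compress a sample on $I$ to $r(c)$, where $c\in\mathcal C$ is the unique consistent concept with $r(c)\subseteq I$. The size of this set is the least $j$ for which $\mathcal C_j$ realises the sample. This proves statement 2.

Conversely, view concepts as samples on $[n]$ and put $\mathcal C_j=\{c\in\mathcal C:|\kappa(c)|\le j\}$. The compressor is injective on $\mathcal C$, hence onto the sets of size at most $b$. So $|\mathcal C_j|=\Phi_j(n)$. If $\mathcal C_j$ shattered a $(j+1)$-set $I$, monotonicity would send its $2^{j+1}$ labellings to distinct proper subsets of $I$, which is impossible. Thus $\mathcal C_j$ is $j$-maximum. Finally $\mathcal D\subseteq\mathcal C_a$, and equality follows by counting.

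The last assertion follows from Lemma 3.3 and Theorem 4.1. ∎

Two concepts of an extremal class always lie in an extremal subclass of dimension at most one, namely a shortest path. In a simple hyperplane arrangement of dimension at least two, three cells meet a generic plane and so lie in a $2$-maximum subclass. For general extremal classes, no bound holds for three concepts.

**Theorem 6.2.** *For every $d\ge2$ there is an extremal class of VC dimension $d$ with three concepts that lie in no shortest-path closed subclass of smaller VC dimension.*

*Proof.* By Lemma 3.2, $(G_0\times\{0\})\cup(P_0\times\{1\})$ is extremal of VC dimension $d$. Let $u,v$ be the ends of $P_0$, and let $c\in G_0$ have a cell not contained in $T$. Take the concepts $(u,1)$, $(v,1)$ and $(c,0)$. The only shortest path in the class between the first two is $P_0\times\{1\}$. So a shortest-path closed subclass containing all three projects to one between $P_0\cup\{c\}$ and $G_0$, and Lemma 4.2 applies. ∎

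For oriented matroids on a common ground set, a *strong map* $\mathsf M\to\mathsf N$ means that every covector of $\mathsf N$ is a covector of $\mathsf M$. Its *corank* is the difference of the ranks. We use two standard facts about a simple oriented matroid (Björner et al., 1999, Chapters 3 and 4). Its topes form a centrally symmetric, shortest-path closed class. A set of elements is independent exactly when the topes shatter it.

**Theorem 6.3.** *For every $r\ge4$ there is a strong map $\mathsf M\to\mathsf N$ between realisable uniform oriented matroids of ranks $r$ and $2$, on $O(r^{11})$ elements, such that every oriented matroid $\mathsf L$ with $\mathsf M\to\mathsf L\to\mathsf N$ has rank $r$ or $2$.*

*Proof.* Take $d=r-1$, and let $\mathsf M$ be realised by $H$. For each $h\in H$, the function $h(\gamma(t))$ has the same signs as some linear function of $(\cos t,\sin t)$. No two of these linear functions share a zero on the circle. They realise a uniform oriented matroid $\mathsf N$ of rank $2$, whose non-zero covectors are the sign vectors of the points of $\gamma$. Hence $\mathsf M\to\mathsf N$.

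Suppose $\mathsf M\to\mathsf L\to\mathsf N$. The topes of $\mathsf N$ shatter every pair, so $\mathsf L$ is simple. The topes of $\mathsf L$ that are positive on $h_0$ form a shortest-path closed class $\mathcal E$ with $P_0\subseteq\mathcal E\subseteq G_0$. If $\mathcal E$ shatters a $d$-set $I$, then by symmetry the topes of $\mathsf L$ shatter $I\cup\{h_0\}$, and $\mathsf L$ has rank $r$.

Otherwise, by Lemma 4.2 and symmetry, the cones of all topes of $\mathsf L$ lie in $T$. By (2), the set $\{h_0,h_1,h_2\}$ has rank $2$ in $\mathsf L$. Let $h$ be any other element, within $\delta$ of $u\in U$. The three lines $\nu_l^\perp$ divide $\mathbb R^2$ into six sectors of angle $60^\circ$. A closed sector containing $u'$ is specified by the signs of two functionals $\nu_i,\nu_j$. If $h_i,h_j$ have these signs at $(w,z)\in T$, then the angle between $w$ and $u'$ is at most $60^\circ+\arcsin\delta<61^\circ$. Therefore
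$$h(w,z)\ge\left(\cos61^\circ-\tfrac14-\delta\right)|w|>0.$$
So $\{h_i,h_j,h\}$ is not shattered, and $h$ lies in the span of the independent pair $\{h_i,h_j\}$ in $\mathsf L$. Hence $\mathsf L$ has rank $2$. ∎

## 7 Conclusion

Chalopin et al. (2022) and Rubinstein and Rubinstein (2022) construct compression schemes along chains in which the VC dimension changes by at most one at each link. We have shown that once a subclass is prescribed, no bound on the size of the steps is possible. Among maximum classes this happens from dimension $1$, and among extremal classes from dimension $2$. In both cases the jump can be $\Omega(n^{1/11})$ in the $n$-cube.

These results concern chains through a given subclass, so they do not decide the conjecture of Rubinstein and Rubinstein that some chain satisfying ccc always exists. We leave open whether the jump can be linear in $n$, and whether both classes in Corollary 5.5 can be maximum.

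## References

H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics*, 27(5):669–689, 2006.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022.

Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, and A. Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. In *37th Conference on Learning Theory*, COLT, 2024.

S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

K. Fukuda. *Oriented Matroid Programming*. PhD thesis, University of Waterloo, 1982.

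B. Gärtner and E. Welzl. Vapnik-Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete & Computational Geometry*, 12:399–432, 1994.

K. Guan. Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877, 2026.

H. T. Hall. *Counterexamples in Discrete Geometry*. PhD thesis, University of California, Berkeley, 2004.

D. A. Higgs. Strong maps of geometries. *Journal of Combinatorial Theory*, 5(2):185–191, 1968.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Unpublished manuscript, 1986.

T. Mészáros and L. Rónyai. Shattering-extremal set systems of VC dimension at most 2. *Electronic Journal of Combinatorics*, 21(4):P4.30, 2014.

S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. In *Algorithmic Learning Theory*, ALT, pages 34–49, 2016.

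J. Richter-Gebert. Oriented matroids with few mutations. *Discrete & Computational Geometry*, 10:251–269, 1993.

B. I. P. Rubinstein and J. H. Rubinstein. A geometric approach to sample compression. *Journal of Machine Learning Research*, 13:1221–1261, 2012.

J. H. Rubinstein and B. I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. In *Advances in Neural Information Processing Systems 35*, NeurIPS, 2022.

P. Wu. A counterexample to Las Vergnas' strong map conjecture on realizable oriented matroids. arXiv:1803.06825, 2018.
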